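# Kernel Two-Sample Testing with $O(n^{4/3})$ Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the kernel matrix a minimax optimal two-sample test has to read. For every bounded kernel and every pair of distributions, $O(n^{4/3})$ entries suffice to estimate the maximum mean discrepancy with error $O(1/\sqrt n)$. Every test of comparable power, adaptive or not, needs $\tilde\Omega(n^{4/3})$ entries in the worst case. When bounded random features are available, $O(n\log^2 n)$ feature evaluations suffice.

## 1 Introduction

The maximum mean discrepancy (MMD) is a standard tool for deciding whether two samples come from the same distribution (Gretton et al., 2012). With $n$ points it can be estimated to accuracy $O(1/\sqrt n)$ in any dimension, and this rate is optimal (Tolstikhin et al., 2016). The classical statistic, however, requires $\Theta(n^2)$ kernel evaluations. Accuracy $\epsilon$ therefore costs $\epsilon^{-2}$ samples but $\epsilon^{-4}$ evaluations.

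Many cheaper statistics have been proposed. Block tests (Zaremba et al., 2013) and incomplete U-statistics (Schrab et al., 2022) read fewer entries, but with $q$ entries their worst-case error remains of order $q^{-1/4}$. Nyström approximations retain the optimal rate at lower cost when the covariance spectrum decays quickly (Chatalic et al., 2022, 2025). Sample compression does so for smooth kernels and light tails in fixed dimension (Domingo-Enrich et al., 2023). Random Fourier features (Rahimi and Recht, 2007) do so for restricted classes of alternatives (Choi and Kim, 2024). To our knowledge, it has remained open whether the quadratic cost can be avoided without such assumptions, and what the true cost is.

Tight or nearly tight bounds on kernel evaluations are known for several learning problems (Cesa-Bianchi et al., 2015; Fernández et al., 2019). Sums of nonnegative kernel values can also be approximated quickly (Backurs et al., 2021). The squared MMD is a signed sum with almost complete cancellation, and these results do not determine its complexity.

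In this paper, we settle the question up to logarithmic factors. Our upper bound has parallels with the analysis of kernel PCA by Ullah, Mianjy, Marinov and Arora (2018). They treat kernel approximation as an estimation problem for operators on $L^2(\rho)$, where $\rho$ is the data distribution. They then obtain a fast rate by bounding a variance in terms of a mean.

Both steps have counterparts here. A kernel built from $m$ sampled points may miss the difference between the two distributions almost entirely. Nevertheless, its residual has expected squared Hilbert–Schmidt norm $O(1/m)$ on $L^2(\rho)$. The reason is that this squared norm is at most twice the expected improvement that one more point makes to a regularized PCA objective. The same norm controls the variance of estimating what was missed. Combining these estimates across scales gives error $q^{-3/8}$.

| Method | Reference | Evaluations for accuracy $\epsilon$ | Extra assumptions |
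|---|---|---|---|
| U-statistic | Gretton et al. (2012) | $O(\epsilon^{-4})$ | none |
| Incomplete U-statistic | Schrab et al. (2022) | $O(\epsilon^{-4})$ | none |
| Nyström | Chatalic et al. (2022) | $\tilde O(\epsilon^{-3})$ | exponential spectral decay |
| Compression | Domingo-Enrich et al. (2023) | $\tilde O(\epsilon^{-2})$ | fixed dimension, smoothness, tails |
| Random features† | Choi and Kim (2024) | $O(\epsilon^{-4})$ | shift invariance |
| Multilevel Nyström | **Theorem 4.1** | $O(\epsilon^{-8/3})$ | none |
| Lower bound | **Theorem 4.4** | $\tilde\Omega(\epsilon^{-8/3})$ | access through kernel entries |
| Multilevel features† | **Theorem 4.5** | $\tilde O(\epsilon^{-2})$ | bounded features |

*Table 1: Cost of detecting an MMD of size $\epsilon$ for a bounded kernel. Rows marked † count feature evaluations.*

We make three contributions.

1. We give an estimator and a test that attain the minimax rate with $O(n^{4/3})$ kernel evaluations and $O(n^{4/3}\log n)$ further operations. The entries are chosen non-adaptively, and the constants do not depend on the kernel, the distributions or the dimension.
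2. We prove that the exponent $4/3$ is optimal, even for adaptive tests with unlimited data.
3. We show that bounded random features reduce the exponent to $1$. This covers Gaussian, Laplace and Matérn kernels in every dimension. It also separates random features from all methods that work only with entries of the kernel matrix.

Section 2 describes the model and Section 3 introduces the operators we use. Section 4 presents the algorithm and the results. Proofs are in the appendix.

## 2 Problem setup

Let $k$ be a measurable positive semidefinite kernel with $k(x,x)\le1$ and a separable reproducing kernel Hilbert space $\mathcal H$. For distributions $P$ and $Q$, define
$$\mathrm{MMD}(P,Q)=\|\mathbb E_Pk(x,\cdot)-\mathbb E_Qk(x,\cdot)\|_{\mathcal H}.$$
We observe $n$ independent points from each distribution. Write the pooled sample as $w_1,\dots,w_{2n}$, with labels $s_i=1$ for $P$ and $s_i=-1$ for $Q$.

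In the **kernel query model**, an algorithm knows the labels and accesses the points only by requesting entries $k(w_i,w_j)$. Answers are exact real numbers. The algorithm may be randomized, and each query may depend on earlier answers.

An **$\epsilon$-test** accepts with probability at least $2/3$ when $P=Q$. It rejects with probability at least $2/3$ when $\mathrm{MMD}(P,Q)\ge\epsilon$. Distinguishing two coins shows that $n=\Omega(\epsilon^{-2})$ points are necessary.

We reduce testing to estimating the norm of a mean. Given the data, let $Z=s_ik(w_i,\cdot)$ with $i$ uniform. Then $2\|\mathbb EZ\|$ is the empirical MMD, and an inner product of two copies of $Z$ costs one kernel evaluation.

## 3 Mathematical Preliminaries and Notation

The letters $c$ and $C$ denote positive universal constants whose values may change. We write $\preceq$ for the semidefinite order. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm, written $\|\cdot\|_F$ for matrices.

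**Assumption 3.1.** The random vector $Z$ lies in the unit ball of a separable Hilbert space $\mathcal H$. We can draw independent copies of $Z$ and query their inner products.

We denote the law of $Z$ by $\rho$, and set $\mu=\mathbb EZ$ and $\Delta=\|\mu\|$.

**Covariance and inclusion operators.** As in Ullah et al. (2018), we compare approximations after moving them to $L^2(\rho)$.

**Definition 3.2.** The inclusion operator $\mathrm I:\mathcal H\to L^2(\rho)$ is $(\mathrm If)(z)=\langle f,z\rangle$. The uncentered covariance operator is $\mathsf C=\mathrm I^*\mathrm I=\mathbb E[Z\otimes Z]$. For a bounded operator $A\succeq0$ on $\mathcal H$, set
$$h(A)=\|\mathrm IA\mathrm I^*\|_{HS}.$$

**Residual operators.** Draw independent copies $Z_1,Z_2,\dots$ of $Z$, which we call landmarks.

**Definition 3.3.** The residual operator after $t\ge0$ landmarks is
$$R_t=\Big(\mathrm{Id}+\sum_{i\le t}Z_i\otimes Z_i\Big)^{-1}.$$

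Thus $\operatorname{Tr}(R_t\mathsf C)$ is a regularized PCA reconstruction error. Let $K_t$ be the Gram matrix of the first $t$ landmarks, and let $\beta_t(a)=(\langle Z_i,a\rangle)_{i\le t}$. Define the regularized Nyström form
$$F_t(a,a')=\beta_t(a)^\top(K_t+\mathrm{Id})^{-1}\beta_t(a'),\qquad F_0=0.$$
The Woodbury identity gives
$$\langle a,R_ta'\rangle=\langle a,a'\rangle-F_t(a,a').\tag{1}$$

## 4 Main Results

The algorithm pairs small sets of landmarks with large batches, and large sets of landmarks with small batches. Only at the last level are two batches compared with each other directly.

> **Algorithm 1: Multilevel Nyström estimator**
>
> **Input:** $m=2^\ell$ with $\ell\ge1$.
>
> 1. For $0\le j\le\ell$, set $t_j=2^j-1$ and $b_j=\lceil m\,2^{3(\ell-j)/4}\rceil$.
> 2. Draw $m-1$ landmarks and query their Gram matrix.
> 3. For each $j$, draw two fresh batches of $b_j$ copies of $Z$, with means $\hat\mu_j$ and $\hat\mu_j'$.
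> 4. For $j<\ell$, compute $T_j=F_{t_{j+1}}(\hat\mu_j,\hat\mu_j')-F_{t_j}(\hat\mu_j,\hat\mu_j')$.
> 5. Compute $T_\ell=\langle\hat\mu_\ell,\hat\mu_\ell'\rangle-F_{t_\ell}(\hat\mu_\ell,\hat\mu_\ell')$.
>
> **Output:** $T=\sum_jT_j$ and $\hat\Delta=\sqrt{\max(T,0)}$.

**Theorem 4.1 (Main Theorem).** *Under Assumption 3.1, Algorithm 1 makes $O(m^2)$ non-adaptive queries, and the following hold.*

*(a) $\mathbb ET=\Delta^2$ and $\operatorname{Var}T\le C(\Delta^2m^{-3/2}+m^{-3})$.*

*(b) $\mathbb E(\hat\Delta-\Delta)^2\le Cm^{-3/2}$.*

*(c) An implementation with $O(m^2\log m)$ arithmetic operations also satisfies (b).*

Choosing $m\asymp\epsilon^{-4/3}$ gives error $\epsilon$ with $O(\epsilon^{-8/3})$ queries. For the two-sample problem, the copies of $Z$ are resampled from the observed data, so the large batches require no additional observations.

**Corollary 4.2 (Two-sample testing).** *With $O(n^{4/3})$ kernel evaluations one can compute $\hat M$ such that*
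$$\mathbb E\big(\hat M-\mathrm{MMD}(P,Q)\big)^2\le C/n.$$
*For $\alpha,\beta\in(0,1)$, there is a permutation test of level at most $\alpha$ that uses $O(n^{4/3}/\alpha)$ evaluations and has power at least $1-\beta$ whenever $\mathrm{MMD}(P,Q)\ge C/\sqrt{\alpha\beta n}$.*

**Corollary 4.3 (Quadratic forms).** *Let $K$ be an $n\times n$ positive semidefinite matrix, let $a\in\mathbb R^n$, and let $0<\epsilon<1$. The diagonal and $O(\epsilon^{-8/3})$ further entries suffice to estimate $\sqrt{a^\top Ka}$ with root mean squared error at most $\epsilon\sum_i|a_i|\sqrt{K_{ii}}$.*

Corollary 4.3 applies to unbounded kernels, including those defining the empirical energy distance and the empirical kernel Stein discrepancy. Our next result shows that the exponent cannot be improved.

**Theorem 4.4 (Lower bound).** *For all sufficiently small $\epsilon$ and every sample size, any $\epsilon$-test in the kernel query model makes at least*
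$$c\,\big(\epsilon\log(1/\epsilon)\big)^{-8/3}$$
*queries in the worst case. This holds even for the linear kernel on a finite-dimensional unit ball.*

The bound also applies to estimation, since an estimator with error below $\epsilon/2$ yields a test. At $\epsilon\asymp n^{-1/2}$, the complexity of both problems lies between $n^{4/3}/\log^{8/3}n$ and $n^{4/3}$, up to constants. We do not close the logarithmic gap.

**Theorem 4.5 (Random features).** *Suppose that $k(x,y)=\int z(x,\omega)z(y,\omega)\,d\pi(\omega)$ with $|z|\le\tau$, and that we can sample from $\pi$. For $0<\epsilon\le1/2$, the empirical MMD can be estimated with root mean squared error at most $C\tau\epsilon$ using $O(\epsilon^{-2}\log^2(1/\epsilon))$ evaluations of $z$ and arithmetic operations. For fixed $\tau$ and $\alpha$, the guarantees of Corollary 4.2 therefore hold, with constants depending on $\tau$, using $O(n\log^2n)$ feature evaluations.*

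The instances in Theorem 4.4 admit features with $\tau=O(\sqrt{\log(1/\epsilon)})$, as shown in Appendix C.1. The two forms of access are thus polynomially separated on the same instances.

**Error decomposition.** Define $A_j=R_{t_j}-R_{t_{j+1}}$ for $j<\ell$, and $A_\ell=R_{t_\ell}$. Since $R_t$ decreases from $R_0=\mathrm{Id}$,
$$0\preceq A_j\preceq R_{t_j},\qquad \sum_jA_j=\mathrm{Id}.\tag{2}$$
By (1), $T_j=\langle\hat\mu_j,A_j\hat\mu_j'\rangle$. The approximation therefore introduces no bias, and its quality matters only through the variance.

**Bounding the approximation error.** The operator $R_t$ need not be small on $\mathcal H$, and the reconstruction error $\operatorname{Tr}(R_t\mathsf C)$ can stay close to one. Its image on $L^2(\rho)$ is nevertheless small in Hilbert–Schmidt norm.

**Lemma 4.6 (Approximation error).** *For every $t\ge0$, $\ \mathbb E\,h(R_t)^2\le2/(t+1)$.*

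**Bounding the estimation error.** The same norm controls both terms in the variance of a level.

**Lemma 4.7 (Estimation error).** *Let $0\preceq A\preceq\mathrm{Id}$ be fixed, and let $\hat\mu,\hat\mu'$ be independent means of $b$ copies of $Z$. Then*
$$\operatorname{Var}\langle\hat\mu,A\hat\mu'\rangle\le\frac{2\Delta^2h(A)}b+\frac{h(A)^2}{b^2}.$$

**Hiding the discrepancy.** For the lower bound, we add $\theta s_is_j$ to the Gram matrix of random vectors in dimension $D$, where $D$ is slightly larger than $\sqrt q$. Entries fluctuate by about $D^{-1/2}$. If they were independent, $q$ queries could not detect $\theta\ll(qD)^{-1/2}\approx q^{-3/4}$.

In this regime the entries are far from independent (Bubeck et al., 2016). We instead construct a small, volume-preserving change of the hidden variables that absorbs the signal on every queried entry. Applying the change in both directions cancels its first-order cost, which allows us to handle adaptive queries. This last device comes from Pfister's (1981) proof of the Mermin–Wagner theorem.

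# Appendix

Appendix A proves the structural lemmas, and Appendix B proves the main theorem and its corollaries. Appendix C contains the lower bound. Appendix D treats random features. The published results we invoke are stated in Appendix E.

## A Preliminaries and Structural Results

Cyclicity of the trace gives
$$h(A)^2=\operatorname{Tr}(A\mathsf CA\mathsf C)=\|A^{1/2}\mathsf CA^{1/2}\|_{HS}^2.$$
If $0\preceq X\preceq X'$, then $\operatorname{Tr}X^2\le\operatorname{Tr}XX'\le\operatorname{Tr}X'^2$. In particular, $h$ is monotone in the semidefinite order.

**Proof of Lemma 4.6.** We use a one-step potential argument, as in analyses of adaptive column sampling (see Chen et al., 2025). By the Sherman–Morrison formula,
$$R_t-R_{t+1}=\frac{R_tZ_{t+1}\otimes R_tZ_{t+1}}{1+\langle Z_{t+1},R_tZ_{t+1}\rangle}\succeq\tfrac12\,R_tZ_{t+1}\otimes R_tZ_{t+1}.$$
Taking the trace against $\mathsf C$ and then expectations gives
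$$\mathbb E\,h(R_t)^2\le2\,\mathbb E\big[\operatorname{Tr}(R_t\mathsf C)-\operatorname{Tr}(R_{t+1}\mathsf C)\big].$$
Hence $\sum_{i=0}^t\mathbb E\,h(R_i)^2\le2\operatorname{Tr}\mathsf C\le2$. The terms are nonincreasing, so the last is at most $2/(t+1)$. ∎

**Proof of Lemma 4.7.** Write $\hat\mu=\mu+e$ and $\hat\mu'=\mu+e'$. The errors are independent and centered. Their covariance is $\mathsf C_0/b$, where $\mathsf C_0=\mathsf C-\mu\otimes\mu\preceq\mathsf C$.

The variables $\langle e,A\mu\rangle$, $\langle A\mu,e'\rangle$ and $\langle e,Ae'\rangle$ are uncorrelated, so the variance equals
$$\frac2b\langle A\mu,\mathsf C_0A\mu\rangle+\frac1{b^2}\|A^{1/2}\mathsf C_0A^{1/2}\|_{HS}^2.$$
The Hilbert–Schmidt norm is at most $h(A)$. Also,
$$\langle A\mu,\mathsf C_0A\mu\rangle\le\|A^{1/2}\mathsf CA^{1/2}\|\,\langle\mu,A\mu\rangle\le h(A)\Delta^2.\qquad∎$$

**Lemma A.1.** *If $\mathbb E(T-\Delta^2)^2\le C(\epsilon^2\Delta^2+\epsilon^4)$, then $\hat\Delta=\sqrt{\max(T,0)}$ satisfies $\mathbb E(\hat\Delta-\Delta)^2\le C'\epsilon^2$.*

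*Proof.* If $\Delta\le\epsilon$, use $(\hat\Delta-\Delta)^2\le|T-\Delta^2|$ and Cauchy–Schwarz. Otherwise use $|\hat\Delta-\Delta|\le|T-\Delta^2|/\Delta$. ∎

## B Proof of the Main Theorem

The allocation of batches follows the multilevel Monte Carlo principle (see Giles, 2015). Using a low-rank approximation to reduce variance is also the idea behind Hutch++ (Meyer et al., 2021).

**Queries.** The landmarks and the last level require $O(m^2)$ queries. Level $j<\ell$ requires at most
$$2b_j2^{j+1}\le Cm^2\,2^{-(\ell-j)/4}$$
queries. These sum to $O(m^2)$, and no query depends on an answer.

**Parts (a) and (b).** Condition on the landmarks. The $T_j$ are then independent, with means $\langle\mu,A_j\mu\rangle$. By (2), these means sum to $\Delta^2$ for every choice of landmarks.

Lemma 4.6 and monotonicity give $\mathbb E\,h(A_j)^2\le2^{1-j}$. Moreover,
$$2^{-j/2}/b_j\le m^{-3/2}\,2^{-(\ell-j)/4}.$$
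Lemma 4.7 now yields
$$\operatorname{Var}T\le C\sum_{j=0}^\ell\Big(\Delta^2m^{-3/2}2^{-(\ell-j)/4}+m^{-3}2^{-(\ell-j)/2}\Big).$$
This proves (a). Part (b) follows from Lemma A.1 with $\epsilon=m^{-3/4}$.

**Part (c).** Forming the vectors $\beta_t$ takes time linear in the number of queries. Each evaluation of $F_t$ then requires solving a system with matrix $G=K_t+\mathrm{Id}$. This matrix has least eigenvalue at least $1$ and trace at most $2t$.

By (1), $\beta_t(a)^\top G^{-1}\beta_t(a)\le1$ whenever $\|a\|\le1$. So the exact solution has $G$-norm at most one. By Cauchy–Schwarz, the error in $F_t$ is at most the $G$-norm of the error in the solution.

Theorem E.4 therefore computes $F_t$ with root mean squared error $m^{-3}$ in $O(t\log m)$ steps, each costing $O(t)$. Summing over levels gives $O(m^2\log m)$ operations. The resulting root mean squared perturbation of $T$ is $O(m^{-2})$, and Lemma A.1 still applies. ∎

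**Proof of Corollary 4.2.** Apply the theorem, conditionally on the data, to $Z=s_ik(w_i,\cdot)$ with $m\asymp n^{2/3}$. Put $\hat M=2\hat\Delta$ and $M=\mathrm{MMD}(P,Q)$. The reverse triangle inequality gives $\mathbb E(2\Delta-M)^2\le2/n$. Thus $\mathbb E(\hat M-M)^2\le C/n$.

For the test, repeat the computation with fresh randomness on $\lceil1/\alpha\rceil$ independent uniform permutations of the labels. Reject if the original statistic strictly exceeds all the others. When $P=Q$ the statistics are exchangeable, so the level is at most $\alpha$.

For permuted labels, $\mathbb Es_is_j=-1/(2n-1)$ when $i\ne j$. Since the kernel matrix $K$ satisfies $\mathbf 1^\top K\mathbf 1\ge0$ and $\operatorname{Tr}K\le2n$, we get
$$\mathbb E\,\frac{s^\top Ks}{4n^2}\le\frac1{2n-1}.$$
Each permuted statistic therefore has second moment at most $C/n$. The test can accept only if $\hat M\le M/2$ or some permuted statistic is at least $M/2$. By Markov's inequality, this has probability at most $C/(\alpha nM^2)$. ∎

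**Proof of Corollary 4.3.** Write $K_{ij}=\langle v_i,v_j\rangle$ and $S=\sum_i|a_i|\|v_i\|$, which we may assume is positive. Let $Z=\operatorname{sign}(a_i)v_i/\|v_i\|$ with probability $|a_i|\|v_i\|/S$. Then $S\|\mathbb EZ\|=\sqrt{a^\top Ka}$, and Theorem 4.1 applies. ∎

## C Proof of the Lower Bound

### C.1 The hard instances

Choose a large constant $C_*$ and then a small constant $c_*$. Set
$$d=\lfloor c_*(\epsilon\log(1/\epsilon))^{-4/3}\rfloor,\quad q=\lfloor d^2/2\rfloor,\quad N=4q,\quad D=\lceil C_*d\log^4N\rceil,\quad\theta=\tfrac{27}4\epsilon^2.$$
For small $\epsilon$,
$$2d\le D\le N,\qquad\theta D\le1,\qquad\theta^2d^2D\le CC_*c_*^3.\tag{3}$$
The constants $c,C$ below do not depend on $c_*$ or $C_*$, and $o(1)$ refers to $\epsilon\to0$. We show that no $\epsilon$-test uses only $q$ queries.

Let $W\in\mathbb R^{D\times D}$ have independent $\mathcal N(0,1/D)$ entries, conditioned on $\|W\|\le3$. Define
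$$\Sigma=\begin{pmatrix}3\,\mathrm{Id}&W\\W^\top&3\,\mathrm{Id}\end{pmatrix},\qquad0\preceq\Sigma\preceq6\,\mathrm{Id}.$$
The matrix $W$ is drawn once and is part of the instance. Given $W$, let $P_\sigma$ be the law of
$$x=27^{-1/2}\big(u,\ \Sigma^{1/2}(\phi,\psi),\ \sqrt\theta\,\sigma\big)\in\mathbb R^{3D+1},\qquad\sigma\in\{-1,0,1\}.$$
Here $u,\phi,\psi$ are independent $\mathcal N(0,\mathrm{Id}/D)$ vectors, conditioned on two requirements:

- Each has squared norm at most $2$.
- Every coordinate of $u$ and of $\Sigma^{1/2}(\phi,\psi)$ has modulus at most $10\sqrt{(\log N)/D}$.

Then $\|x\|\le1$, and we use the linear kernel. The null instance is $(P_0,P_0)$ and the alternative is $(P_1,P_{-1})$. The conditioning is symmetric under negation, so the alternative has MMD equal to $2\sqrt{\theta/27}=\epsilon$.

The features $z(x,\omega)=\sqrt{3D+1}\,x_\omega$, with $\omega$ a uniform coordinate, represent this kernel. They are bounded by $C\sqrt{\log N}$, as claimed in Section 4.

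We now simplify the experiment. By exchangeability, a test with $q$ queries may be assumed to touch only the first $2q$ points of each sample. Only $N$ points therefore matter. Removing all the conditioning changes their joint law with $W$ by $o(1)$ in total variation, by Theorem E.1 and Gaussian tail bounds. We work without it, extending the test arbitrarily to all answer sequences.

Multiplying entry $(i,j)$ by the known sign $s_is_j$ replaces $(u_i,\phi_i,\psi_i)$ by $s_i(u_i,\phi_i,\psi_i)$, which has the same law. Let $U,\Phi,\Psi\in\mathbb R^{N\times D}$ have these vectors as rows. We reveal $\Phi$ and $\Psi$ to the test. After rescaling and subtracting known terms, a query $e=\{i,j\}$ returns
$$M_\vartheta(U,W)_e=\langle u_i,u_j\rangle+\langle W,X_e\rangle+\vartheta,\qquad X_e=\phi_i\psi_j^\top+\phi_j\psi_i^\top.\tag{4}$$
Here $\vartheta=0$ under the null and $\vartheta=\theta$ under the alternative. We allow $i=j$, and we assume that the test makes exactly $q$ distinct queries.

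### C.2 Geometry of the queries

Call a matrix *regular* if the Gram matrix of any set of at most $d$ rows has spectrum in $[1/2,2]$. Let $D/2\le D'\le D$. By Theorem E.1 and a union bound, an $N\times D'$ matrix with independent $\mathcal N(0,1/D')$ entries is regular with probability at least $1-2e^{-cD}$.

Let $\mathcal Y$ be the set of $N\times N$ matrices with at most $d$ nonzero entries in each row and column, and at most $d^2$ in total. The next lemma is a Euclidean relative of the sketching results of Dasarathy et al. (2015).

**Lemma C.1.** *Let $\Phi,\Psi$ be independent $N\times D'$ matrices with independent $\mathcal N(0,1/D')$ entries, where $D/2\le D'\le D$. With probability at least $1-4e^{-cD}$,*
$$\|\Phi^\top Y\Psi\|_F^2\ge\tfrac14\|Y\|_F^2\qquad\text{for all }Y\in\mathcal Y.$$

*Proof.* Fix a regular $\Psi$. Working row by row gives
$$\tfrac12\|Y\|_F^2\le\|Y\Psi\|_F^2\le2\|Y\|_F^2\qquad(Y\in\mathcal Y).\tag{5}$$
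Let $\mathcal A=\{Y\Psi:Y\in\mathcal Y,\ \|Y\|_F\le1\}$. We bound its covering numbers $\mathcal N(t)$ in operator norm, using entrywise sparsification in the manner of Achlioptas and McSherry (2007).

Let $1/N\le t\le\sqrt2$ and $s=\lceil Cd\log N/t^2\rceil$. Keep each nonzero entry of $Y$ independently with probability
$$p_{ij}=\min\{1,\ sY_{ij}^2+s/d^2\},$$
and divide it by $p_{ij}$ if it is kept. Call the result $Y'$. It has at most $2s$ nonzero entries in expectation. Each entry of $Y'-Y$ is centered, has variance at most $1/s$, and has modulus at most $d/(2s)$.

We apply Theorem E.2 to $(Y'-Y)\Psi=\sum_{ij}(Y'-Y)_{ij}\,\mathbf e_i\psi_j^\top$. The row variance is at most $2d/s$. The column variance is at most $s^{-1}\|\sum_jd_j\psi_j\psi_j^\top\|$, where $d_j$ counts the nonzero entries of column $j$.

The vector $(d_j/d)_j$ lies in $[0,1]^N$ and has sum at most $d$. It is therefore a convex combination of indicators of sets of size at most $d$. By regularity, the column variance is also at most $2d/s$. Thus
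$$\mathbb E\|(Y'-Y)\Psi\|\le C\Big(\sqrt{d\log N/s}+d\log N/s\Big)\le t/8.$$

By Markov's inequality, some $Y'$ has at most $8s$ nonzero entries and error at most $t/2$. Its entries have modulus at most $d$. By (5), rounding them to multiples of $N^{-3}$ adds error at most $t/2$. Counting the rounded matrices gives
$$\log\mathcal N(t)\le Cd\log^2N/t^2.$$
For $t<1/N$, enumerating supports and using a volumetric bound gives $\log\mathcal N(t)\le Cd^2\log(N/t)$. Hence
$$\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt\le C\sqrt d\,\log^2N.$$

For $A\in\mathcal A$, write $\|\Phi^\top A\|_F=\|D'^{-1/2}(\mathrm{Id}_{D'}\otimes A^\top)g\|$ with $g$ standard Gaussian. In the notation of Theorem E.3, these block matrices have
$$a\le\sqrt2,\qquad b\le\sqrt{2/D'},\qquad\gamma\le C/\sqrt{C_*}.$$
For large $C_*$, that theorem gives
$$\sup_{A\in\mathcal A}\big|\|\Phi^\top A\|_F^2-\|A\|_F^2\big|\le\tfrac14$$
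with probability at least $1-2e^{-cD}$. Together with (5), this proves the lemma. ∎

A *pattern* $\Gamma$ is a set of at most $q$ pairs $\{i,j\}$. The degree of $i$ is the number of its pairs that contain $i$. A pattern is *light* if all degrees are at most $d$. For $y\in\mathbb R^\Gamma$, put
$$[y]=\sum_{e=\{i,j\}\in\Gamma}y_e(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top).$$
Then $\sum_ey_eX_e=\Phi^\top[y]\Psi$ and $\|[y]\|_F^2\ge2\|y\|^2$. If $\Gamma$ is light, then $[y]\in\mathcal Y$.

For $H\subset\{1,\dots,N\}$ with $|H|\le d$, define
$$\mathcal S_H=\{B\in\mathbb R^{D\times D}:B^\top\phi_h=0\text{ and }B\psi_h=0\text{ for all }h\in H\}.$$
Let $X_e^H$ be the orthogonal projection of $X_e$ onto $\mathcal S_H$. It is obtained by projecting each $\phi_i$ away from $\operatorname{span}(\phi_h)_{h\in H}$, and each $\psi_i$ away from $\operatorname{span}(\psi_h)_{h\in H}$. In particular, $X_e^H=0$ if $e$ meets $H$.

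**Lemma C.2.** *With probability $1-o(1)$, the matrices $\Phi$ and $\Psi$ are regular and the following holds. For every $|H|\le d$ and every light pattern $\Gamma$ avoiding $H$, the Gram matrix of $(X_e^H)_{e\in\Gamma}$ is at least $\mathrm{Id}/8$.*

*Proof.* Condition on the rows indexed by $H$. The other projected rows are independent Gaussian vectors in spaces of dimension $D'=D-|H|$, with coordinate variance $1/D$. Lemma C.1 gives
$$\Big\|\sum_ey_eX_e^H\Big\|_F^2\ge(D'/D)^2\cdot\tfrac14\cdot2\|y\|^2\ge\tfrac18\|y\|^2.$$
There are at most $(N+1)^d$ choices of $H$, so a union bound finishes the proof. ∎

For the rest of the argument, fix such $\Phi,\Psi$ and fix the internal randomness of the test.

### C.3 The noise seen by an adaptive test

Run the test on $M_0(U,W)$, and let $\Gamma$ be its pattern. Call a vertex *heavy* if its degree exceeds $d$. The set $H$ of heavy vertices has size at most $2q/d\le d$. Let $\Gamma_0$ be the light pattern formed by the pairs of $\Gamma$ that avoid $H$.

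Write the orthogonal projection of $W$ onto $\operatorname{span}\{X_e^H:e\in\Gamma_0\}$ as $\sum_e\nu_eX_e^H$, and set $\Omega=[\nu]$.

**Lemma C.3.** *Uniformly in $U$ and in the test, $\|\Omega\|\le1$ with probability $1-o(1)$ over $W$.*

*Proof.* We first treat a deterministic set $H$ with $|H|\le d$. List the queries $e_1,e_2,\dots$ that avoid $H$, stopping just before this list would cease to be light. Define $\nu^H$ and $\Omega^H$ from this list as above. When $H$ is the actual heavy set, the list is all of $\Gamma_0$ and $\Omega^H=\Omega$.

Condition on the component of $W$ orthogonal to $\mathcal S_H$. Answers to queries meeting $H$ are then determined. The answer to $e_t$ carries exactly the information $\langle W,X_{e_t}^H\rangle$.

Apply Gram–Schmidt to $X_{e_1}^H,X_{e_2}^H,\dots$, obtaining orthonormal matrices $O_t=\sum_ey_t(e)X_e^H$. Both $O_t$ and $y_t$ are determined before $e_t$ is answered. Consequently $g_t=\langle W,O_t\rangle$ is conditionally $\mathcal N(0,1/D)$, and $\nu^H=\sum_tg_ty_t$. Moreover, $\sum_ty_ty_t^\top$ is the inverse of the final Gram matrix, so it is at most $8\,\mathrm{Id}$.

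Fix nonempty vertex sets $S,S'$ with $|S|\le|S'|$. Then
$$\mathbf 1_S^\top\Omega^H\mathbf 1_{S'}=\sum_tg_t\langle y_t,\chi\rangle,\qquad\chi_{\{i,j\}}=\mathbf 1_S(i)\mathbf 1_{S'}(j)+\mathbf 1_S(j)\mathbf 1_{S'}(i).$$
A light pattern contains at most $|S|\min(d,|S'|)$ pairs with $\chi_e\ne0$. Therefore, on every run,
$$\sum_t\langle y_t,\chi\rangle^2\le32\,|S|\min(d,|S'|).$$
The Gaussian exponential supermartingale shows that, with probability at least $1-2e^{-x}$,
$$|\mathbf 1_S^\top\Omega^H\mathbf 1_{S'}|\le8\sqrt{x\,|S|\min(d,|S'|)/D}.$$

Take $x=3(|S'|+d)\log(N+1)$. There are at most $(N+1)^{d+2r}$ triples $(H,S,S')$ with $|S'|=r$, and $\min(d,r)(d+r)\le2dr$. So with probability $1-o(1)$, all triples satisfy
$$|\mathbf 1_S^\top\Omega^H\mathbf 1_{S'}|\le C\sqrt{d\log N/D}\,\sqrt{|S||S'|}.$$
Since $\Omega^H$ is symmetric, the restriction $|S|\le|S'|$ can be dropped.

We pass to the operator norm as in Bollobás and Nikiforov (2004). A nonnegative vector of norm at most one, with sorted entries $a_1\ge a_2\ge\cdots$, is a nonnegative combination of the normalized indicators of its level sets. The total weight is
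$$\sum_ra_r(\sqrt r-\sqrt{r-1})\le\sqrt{1+\log N}.$$
Splitting general vectors into positive and negative parts gives
$$\|\Omega^H\|\le C\sqrt{d/D}\,\log^{3/2}N\le1$$
simultaneously for all $H$. ∎

### C.4 Absorbing the signal

Write $\xi=(U,W)$, whose density is $p(\xi)\propto\exp(-D\|\xi\|^2/2)$. Call $\xi$ *good* if $U$ is regular and $\|\Omega\|\le1$. This has probability $1-o(1)$.

**Lemma C.4.** *For every pattern $\Gamma$ and $t\in\mathbb R$, there is a volume-preserving bijection $\mathcal T_{\Gamma,t}$ with the following properties. If $\xi$ is good and the run on $M_0(\xi)$ has pattern $\Gamma$, then*

*(a) $M_0(\mathcal T_{\Gamma,t}\xi)_e=M_0(\xi)_e+t$ for every $e\in\Gamma$;*

*(b) $p(\mathcal T_{\Gamma,\theta}\xi)\,p(\mathcal T_{\Gamma,-\theta}\xi)\ge e^{-1/5}p(\xi)^2$.*

*Proof.* We correct the three types of pairs in turn.

*Step 1: both endpoints heavy.* Let $a$ and $a'$ be the vectors of least norm with $\langle a,\phi_h\rangle=\langle a',\psi_h\rangle=1$ for all $h\in H$. By regularity, their squared norms are at most $2d$. Set
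$$B_1=\tfrac12aa'^\top,\qquad r_e=1-\langle B_1,X_e\rangle.$$
Then $\|B_1\|_F\le d$, and $r_e=0$ when both endpoints of $e$ are heavy. We claim that
$$\sum_{e\in\Gamma}r_e^2\le Cd^2.\tag{6}$$

Let $x_i=\langle a,\phi_i\rangle$ and $x_i'=\langle a',\psi_i\rangle$. The sum of $x_i^2$ over any set of at most $d$ indices is at most $4d$. Hence $J=\{i:x_i^2>4\}$ has fewer than $d$ elements, and $\sum_{i\in J}x_i^2\le4d$. It contains no heavy vertex, since $x_h=1$. Define $J'$ from $x'$ in the same way.

Split the sum of $x_i^2x_j'^2$ over ordered pairs with $\{i,j\}\in\Gamma$ into four parts.

- The part with $i\in J$ and $j\in J'$ is at most $(4d)^2$.
- The part with $i\in J$ and $j\notin J'$ is at most $4d\cdot d\cdot4$, because vertices of $J$ have degree at most $d$.
- The part with $i\notin J$ and $j\in J'$ obeys the same bound.
- The remaining part is at most $16\cdot2q$.

The total is at most $64d^2$. Since $r_{\{i,j\}}=1-(x_ix_j'+x_jx_i')/2$, this proves (6).

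*Step 2: exactly one endpoint heavy.* For $i\notin H$, let $v_i$ be the solution of least norm to
$$\langle v_i,u_h\rangle=r_{\{i,h\}}\qquad\text{for all }h\in H\text{ with }\{i,h\}\in\Gamma.$$
Use the pseudoinverse if the system is degenerate, so that $v_i$ is defined for every $U$. Put $v_h=0$ for $h\in H$, and let $V$ have rows $v_i$. Then $V$ depends on $\xi$ only through the heavy rows of $U$. For regular $U$, (6) gives $\|V\|_F^2\le Cd^2$.

*Step 3: no endpoint heavy.* By Lemma C.2, there are unique $B_2,B_3\in\operatorname{span}\{X_e^H:e\in\Gamma_0\}$ such that, for every $e=\{i,j\}\in\Gamma_0$,
$$\langle B_2,X_e\rangle=r_e-\langle v_i,u_j\rangle-\langle u_i,v_j\rangle,\qquad\langle B_3,X_e\rangle=-\langle v_i,v_j\rangle.$$
The squared norm of each matrix is at most $8$ times the sum of the squares of its prescribed values. Both are orthogonal to $X_e$ whenever $e$ meets $H$.

For regular $U$ and $i\notin H$, we have $\sum_{j:\{i,j\}\in\Gamma_0}\langle v_i,u_j\rangle^2\le2\|v_i\|^2$. Consequently
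$$\|B_2\|_F^2\le Cd^2,\qquad\|B_3\|_F^2\le8\|V\|_F^4\le Cd^4.$$

*The map.* Define
$$\mathcal T_{\Gamma,t}(U,W)=\big(U+tV,\ W+t(B_1+B_2)+t^2B_3\big).$$
It first translates $W$ by a function of $U$. It then translates the non-heavy rows of $U$ by a function of the heavy rows. Both operations are volume-preserving bijections.

By (4), entry $e=\{i,j\}$ changes by
$$t\big(\langle v_i,u_j\rangle+\langle u_i,v_j\rangle+\langle B_1+B_2,X_e\rangle\big)+t^2\big(\langle v_i,v_j\rangle+\langle B_3,X_e\rangle\big).$$
For each of the three types of pairs, this equals $t$. This proves (a).

For (b), expanding the squares gives
$$\|\mathcal T_{\Gamma,\theta}\xi\|^2+\|\mathcal T_{\Gamma,-\theta}\xi\|^2-2\|\xi\|^2=2\theta^2\big(\|V\|_F^2+\|B_1+B_2\|_F^2\big)+4\theta^2\langle W,B_3\rangle+2\theta^4\|B_3\|_F^2.$$
By the definition of $\Omega$,
$$|\langle W,B_3\rangle|=\Big|\sum_{e=\{i,j\}\in\Gamma_0}\nu_e\langle v_i,v_j\rangle\Big|=\tfrac12|\langle\Omega,VV^\top\rangle|\le\tfrac12\|\Omega\|\,\|V\|_F^2\le Cd^2.$$
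Since $\theta d\le1$, the whole expression is at most $C\theta^2d^2$. The product of the two densities is therefore at least $\exp(-C\theta^2d^2D)\,p(\xi)^2$. By (3), part (b) holds for small $c_*$. ∎

### C.5 Proof of Theorem 4.4

Let $a_\vartheta$ be the probability that the test accepts $M_\vartheta(\xi)$. Let $E_\Gamma$ be the set of good $\xi$ for which the run on $M_0(\xi)$ has pattern $\Gamma$ and accepts.

For $\xi\in E_\Gamma$ and $\vartheta=\pm\theta$, Lemma C.4(a) shows that $M_\vartheta(\mathcal T_{\Gamma,-\vartheta}\xi)$ agrees with $M_0(\xi)$ on $\Gamma$. By induction over the queries, the two runs are identical. In particular, the run on the transformed input has pattern $\Gamma$ and accepts. For fixed $\vartheta$, the sets $\mathcal T_{\Gamma,-\vartheta}(E_\Gamma)$ are therefore disjoint, and
$$\sum_\Gamma\int_{E_\Gamma}p(\mathcal T_{\Gamma,-\vartheta}\xi)\,d\xi\le a_\vartheta.$$
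The matrix $M_{-\theta}$ is used only in this calculation and need not come from a kernel.

Lemma C.4(b) and Cauchy–Schwarz give
$$a_0-o(1)\le\sum_\Gamma\int_{E_\Gamma}p(\xi)\,d\xi\le e^{1/10}\sqrt{a_\theta a_{-\theta}}\le e^{1/10}\sqrt{a_\theta}.$$
Average over $\Phi$, $\Psi$ and the randomness of the test, using concavity of the square root. An $\epsilon$-test with $q$ queries would then satisfy
$$\tfrac23-o(1)\le e^{1/10}\sqrt{\tfrac13+o(1)}.$$
This is false for small $\epsilon$, since $e^{1/10}/\sqrt3<0.64$. ∎

## D Random Features

**Proof of Theorem 4.5.** Rescale so that $\tau=1$. Let $f(\omega)=\mathbb E_i[s_iz(w_i,\omega)]$ with $i$ uniform, so that $\Delta^2=\mathbb E_\pi f^2$ and the empirical MMD is $2\Delta$. For fixed $\omega$, one feature evaluation gives a sample in $[-1,1]$ with mean $f(\omega)$.

We examine many features briefly and few features at length, following the work-allocation idea of Levin (1987). Set
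$$\delta=\epsilon^5,\qquad\lambda=2\log(2/\delta),\qquad r_j=\sqrt{\lambda2^{-j}},$$
and let $\ell$ be the least integer with $r_\ell\le\epsilon$.

For $\omega\sim\pi$, let $\bar f_j$ be a pilot mean of $2^j$ samples. By Hoeffding's inequality, $|\bar f_j-f|\le r_j$ except with probability $\delta$. Let $J$ be the first $j\ge0$ with $|\bar f_j|>2r_j$, or $\infty$ if there is none. Since $r_0>1$, we have $J\ge1$. Define
$$Y_j=\mathbf 1\{J=j\}\,\hat f\hat f',$$
where $\hat f$ and $\hat f'$ are two fresh means of $2^j$ samples. One copy of $Y_j$ costs at most $2^{j+2}$ evaluations.

For each $1\le j\le\ell$, average $\lceil r_j^2/\epsilon^2\rceil$ independent copies of $Y_j$, each with its own $\omega$. Let $T$ be the sum of these averages. The total cost is
$$O\Big(\sum_{j\le\ell}(\lambda\epsilon^{-2}+2^j)\Big)=O\big(\epsilon^{-2}\log^2(1/\epsilon)\big).$$

*Bias.* We have $\mathbb EY_j=\mathbb E[f^2\mathbf 1\{J=j\}]$. If $J>\ell$ and pilot $\ell$ is accurate, then $|f|\le3r_\ell$. Thus
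$$0\le\Delta^2-\mathbb ET\le9\epsilon^2+\delta.$$

*Variance.* If $J=j$ and pilots $j-1$ and $j$ are accurate, then $r_j<|f|\le3r_{j-1}$. On this event, the conditional second moment of $\hat f\hat f'$ is at most
$$(f^2+2^{-j})^2\le4f^4\le72r_j^2f^2.$$
Since $|Y_j|\le1$ always,
$$\mathbb EY_j^2\le72r_j^2\,\mathbb E[f^2\mathbf 1\{J=j\}]+2\delta.$$
Summing over levels gives $\operatorname{Var}T\le72\epsilon^2\Delta^2+2\delta\ell$.

Therefore $\mathbb E(T-\Delta^2)^2\le C(\epsilon^2\Delta^2+\epsilon^4)$, and Lemma A.1 proves the first claim. For the second, take $\epsilon\asymp n^{-1/2}$ and repeat the proof of Corollary 4.2. ∎

## E Auxiliary Results

**Theorem E.1 (Gaussian singular values; see Vershynin, 2018).** *Let $G$ be a $D\times r$ standard Gaussian matrix with $r\le D$. With probability at least $1-2e^{-ct^2}$, all its singular values lie in $[\sqrt D-\sqrt r-t,\ \sqrt D+\sqrt r+t]$.*

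**Theorem E.2 (Matrix Bernstein; Tropp, 2015).** *Let $S_i$ be independent centered $d_1\times d_2$ matrices with $\|S_i\|\le R$. Put $v=\max\{\|\sum_i\mathbb ES_iS_i^\top\|,\|\sum_i\mathbb ES_i^\top S_i\|\}$. Then*
$$\mathbb E\Big\|\sum_iS_i\Big\|\le\sqrt{2v\log(d_1+d_2)}+\tfrac13R\log(d_1+d_2).$$

**Theorem E.3 (Krahmer et al., 2014, Theorem 3.1, with Dudley's bound).** *Let $\mathcal B$ be a bounded set of matrices, and let $g$ be a standard Gaussian vector. Put*
$$a=\sup_{B\in\mathcal B}\|B\|_F,\qquad b=\sup_{B\in\mathcal B}\|B\|,\qquad\gamma=\int_0^\infty\sqrt{\log\mathcal N(\mathcal B,\|\cdot\|,u)}\,du.$$
*For every $t>0$, the inequality*
$$\sup_{B\in\mathcal B}\big|\|Bg\|^2-\|B\|_F^2\big|\le C\big(\gamma(\gamma+a)+ab\big)+t$$
*fails with probability at most*
$$2\exp\Big(-c\min\Big\{\frac{t^2}{b^2(\gamma+a)^2},\ \frac t{b^2}\Big\}\Big).$$

**Theorem E.4 (Randomized coordinate descent; Leventhal and Lewis, 2010).** *Let $G$ be positive definite, and let $Gx_*=y$. At each step, choose coordinate $i$ with probability $G_{ii}/\operatorname{Tr}G$ and minimize $\frac12x^\top Gx-y^\top x$ over that coordinate. With $\|x\|_G^2=x^\top Gx$, the iterates satisfy*
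$$\mathbb E\|x_r-x_*\|_G^2\le\Big(1-\frac{\lambda_{\min}(G)}{\operatorname{Tr}G}\Big)^r\|x_0-x_*\|_G^2.$$
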